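\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Exponential ergodicity of reflected Langevin SDEs without small sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Melidonis, Dobson, Altmann, Pereyra and Zygalakis that the Langevin stochastic differential equation with a convex potential, reflected in the non-negative orthant, converges exponentially fast to its Gibbs distribution in a weighted total variation norm. Convexity allows one solution to be steered onto another, so that their laws at time $t$ differ by $O(t^{-1/2})$. Substituting this bound into a Lyapunov inequality gives a contraction at once. The invariant distribution is identified by reversing time in an ordinary Brownian motion. The argument needs no small sets, no Harris-type theorem and no regularity theory for the semigroup. It also removes the assumption that the potential is twice differentiable.
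\end{abstract}

{\footnotesize
\noindent\textbf{Key words:} reflected diffusions, Langevin dynamics, exponential ergodicity, log-concave distributions.

\noindent\textbf{AMS subject classifications:} 60J60, 60H10, 37A25, 65C40.\par}

\section{Introduction}

Log-concave distributions on the non-negative orthant appear as posteriors in photon-limited imaging, where the unknown is a vector of light intensities. Melidonis, Dobson, Altmann, Pereyra and Zygalakis \cite{MDAPZ} sample from them by discretising a reflected Langevin stochastic differential equation (RSDE). Their main theoretical result \cite[Theorem 3.4]{MDAPZ} says that the RSDE has the intended invariant distribution and approaches it exponentially fast.

Two features make this result delicate. First, the domain is unbounded and the potential need not be strongly convex, so there is no uniform contraction of trajectories. Second, the domain has corners, which puts it outside the classical theory of the Neumann problem.

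The proof in \cite{MDAPZ} meets these difficulties with three tools. A Bismut--Elworthy formula for the orthant \cite{DZ}, together with positivity of the transition density and the Arzel\`a--Ascoli theorem, is used to show that compact sets are small. The theorem of Meyn and Tweedie \cite[Theorem 6.1]{MT} then turns a Lyapunov function into an exponential rate. Finally, the invariant distribution is identified on a core of the generator, which requires regularity of the semigroup in the interior and at the boundary. Our purpose is to show that all three can be dispensed with. We keep the Lyapunov function, and otherwise use only textbook stochastic calculus and Pinsker's inequality.

Section \ref{sec:problem} fixes the setting. Section \ref{sec:ergodicity} explains the idea, states the theorem and compares the argument with earlier ones. The complete proof is in Appendix \ref{app:proof}.

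\section{Problem Statement}\label{sec:problem}

\subsection{Target distributions}

Let $\R_+^n=[0,\infty)^n$. We write $\|x\|$ for the Euclidean norm of a vector, $|x|$ for its componentwise absolute value, and $r(x)=(1+\|x\|^2)^{1/2}$. The following is assumed throughout.

\begin{hypothesis}\label{hyp}
The function $U\in C^1(\R_+^n)$ is convex, $\nabla U$ is globally Lipschitz, and $e^{-U}$ is integrable over $\R_+^n$.
\end{hypothesis}

In \cite{MDAPZ} the potential $U$ is denoted by $U^{\lambda,b}$. The target is the probability measure
\begin{equation}\label{eq:pi}
\pi(dx)=\frac{e^{-U(x)}\,dx}{\int_{\R_+^n}e^{-U(y)}\,dy},\qquad x\in\R_+^n.
\end{equation}

\subsection{Reflected SDE}\label{sec:rsde}

Given an $n$-dimensional Brownian motion $W$, the RSDE is
\begin{equation}\label{eq:RSDE}
dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t+d\kappa_t,\qquad X_t\in\R_+^n.
\end{equation}
On the orthant, normal reflection means that each $\kappa^i$ is continuous, non-decreasing, starts at $0$ and grows only when $X^i=0$. In particular
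\begin{equation}\label{eq:normal}
\langle X_t,d\kappa_t\rangle=0,\qquad \langle Y_t,d\kappa_t\rangle\ge0\quad\text{for every continuous path $Y$ in }\R_+^n.
\end{equation}

The equation is well posed \cite[Theorem 4.1]{Tanaka}. Indeed, reflection acts on each coordinate by Skorokhod's map $w\mapsto (w_t+\sup_{s\le t}w_s^-)_{t\ge0}$, which is Lipschitz in the supremum norm. Picard iteration therefore gives a unique solution for every continuous driving path, as a measurable non-anticipating function of that path. The same holds for a continuous time-dependent drift which is Lipschitz in space, uniformly on compact time intervals.

We denote by $X^x$ the solution started at $x$ and by $\cP_t\varphi(x)=\E[\varphi(X_t^x)]$ its semigroup, which acts on measures by $(\mu\cP_t)(\varphi)=\mu(\cP_t\varphi)$. The symbol $\cL$ stands for the differential expression $\Delta-\langle\nabla U,\nabla\rangle$.

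\section{Exponential Ergodicity of the RSDE}\label{sec:ergodicity}

\subsection{Convergence in weighted total variation}

We describe the mechanism before stating the result. For a signed measure $\mu$ and a weight $V\ge1$, put $\|\mu\|_V=\int V\,d|\mu|$, so that $\|\mu\|_1$ is the total variation norm. A Lyapunov function $V$ gives
\begin{equation}\label{eq:strong}
\|\mu\cP_t\|_V\le e^{-ct}\|\mu\|_V+K\|\mu\|_1 ,
\end{equation}
and only the last term stands in the way of a contraction. When $\mu$ has total mass zero, convexity of $U$ and of the domain gives
\begin{equation}\label{eq:weak}
\|\mu\cP_t\|_1\le \frac{\|\mu\|_V}{\gamma\sqrt{2t}}
\end{equation}
for a constant $\gamma>0$. So we run the process for a long time to make the total variation small, and then apply \eqref{eq:strong}. This halves the $V$-norm, and the step can be repeated.

\begin{theorem}\label{thm:main}
Under Hypothesis \ref{hyp}, the measure $\pi$ in \eqref{eq:pi} is the unique invariant measure of \eqref{eq:RSDE}, up to normalisation. Moreover, there exist $\gamma>0$, $\beta\in(0,1)$ and $B<\infty$ such that, with $V=e^{\gamma r}$,
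\begin{equation}\label{eq:main}
\sup_{|\varphi|\le1+V}|\cP_t\varphi(x)-\pi(\varphi)|\le B(1+V(x))\beta^t,\qquad t\ge0,\ x\in\R_+^n .
\end{equation}
If $\alpha>0$ is such that $U-\alpha r$ is bounded below, then every $\gamma\in(0,\alpha)$ is admissible.
\end{theorem}

\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 3.4]{MDAPZ}, including the weight chosen in its proof. That weight has $\gamma=\alpha/4$, where $\langle x,\nabla U(x)\rangle\ge\alpha\|x\|$ for large $\|x\|$, and integration along rays shows that $U-\alpha r$ is then bounded below. The further assumption $U\in C^2$ of \cite{MDAPZ} is not needed. This is useful for the priors considered there, since even the Moreau--Yosida envelope of $|x_1-x_2|$ fails to be $C^2$ on $\R_+^2$.
\end{remark}

\subsection{Related work}

The shortest earlier route that we know replaces \cite{MT} by an elementary proof of Harris' theorem, such as that of Hairer and Mattingly \cite{HM} or of Ca\~nizo and Mischler \cite{CM}. Like ours, it needs a Lyapunov function, a comparison of transition probabilities and an identification of $\pi$. It must then choose a threshold for $V$, tune an auxiliary norm, and prove contraction separately on the two sides of the threshold. Here that stage becomes the single line \eqref{eq:contraction}, because \eqref{eq:weak} is global and improves with time.

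On $\R^n$, Durmus and Moulines \cite{DM} treat convex potentials with the same weight and a mirror coupling. Eberle, Guillin and Zimmer \cite{EGZ}, also on $\R^n$, avoid small sets by combining mirror coupling with a purpose-built concave distance. For reflecting SDEs, Wang \cite{Wang21} proves weighted exponential ergodicity through petite sets, assuming a boundary of class at least $C^2$. Zheng and Lamperski \cite[Lemma 12]{ZL} obtain invariance of the Gibbs measure on an unbounded constraint set as a limit of the compact case.

Each of our ingredients has a precedent. The step from inequalities like \eqref{eq:strong} and \eqref{eq:weak} to a contraction is familiar for transfer operators, where \eqref{eq:strong} is called a Doeblin--Fortet or Lasota--Yorke inequality; see \cite{Galatolo,GL}. Proposition \ref{prop:steer} is a known type of estimate, proved by the coupling by change of measure of Arnaudon, Thalmaier and Wang \cite{ATW} with a time-singular drift as in \cite{Wang11}. Lemma \ref{lem:lyap} repeats the Lyapunov computation of \cite{BBCG,DM,MDAPZ}. Proving reversibility from the symmetry of a Girsanov density is classical. Fradon \cite[Theorem 3.3]{Fradon} does so for reflected diffusions whose potential is $C^2$ with bounded derivatives, starting from a reversibility theorem for reflected Brownian motion. In Proposition \ref{prop:invariant} we unfold the orthant instead, so that only the Brownian case of the forward--backward identity of Lyons and Zheng \cite{LZ} is needed. Our contribution is the observation that these elementary steps, all proved below, suffice for the theorem.

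\section{Conclusion}

For a convex potential, exponential ergodicity of the reflected Langevin SDE follows by composing a Lyapunov inequality with a total variation bound of order $t^{-1/2}$. The corners of the orthant cause no difficulty, since the boundary enters only through \eqref{eq:normal} and Tanaka's formula. We have not tried to optimise the dependence of the rate on the dimension.

\appendix

\section{Proof of exponential ergodicity}\label{app:proof}

Both propositions below use Girsanov's theorem in the following form. Fix $t>0$, and let $v$ be a progressively measurable process with $\E\exp(\varepsilon\sup_{s<t}\|v_s\|^2)<\infty$ for some $\varepsilon>0$. Suppose that $Y$ solves on $[0,t]$ the reflected equation
\begin{equation}\label{eq:control}
dY_s=\big(v_s-\nabla U(Y_s)\big)\,ds+\sqrt2\,dW_s+d\kappa'_s,\qquad Y_0=y .
\end{equation}
Then, for bounded measurable $\varphi$,
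\begin{equation}\label{eq:girsanov}
\cP_t\varphi(y)=\E[M\varphi(Y_t)],\qquad
M=\exp\Big(-\frac1{\sqrt2}\int_0^t\langle v_s,dW_s\rangle-\frac14\int_0^t\|v_s\|^2ds\Big).
\end{equation}
Indeed, Novikov's condition holds on each subinterval of length at most $4\varepsilon$, which implies $\E M=1$ \cite[Corollary 3.5.14]{KS}. Under the probability with density $M$, the process $W+2^{-1/2}\int_0^\cdot v_s\,ds$ is a Brownian motion, and $Y$ is the solution of \eqref{eq:RSDE} driven by it.

Our first choice of $v$ steers one solution onto another.

\begin{proposition}\label{prop:steer}
For all $t>0$, $x,y\in\R_+^n$ and measurable $\varphi$ with $|\varphi|\le1$,
\[
|\cP_t\varphi(x)-\cP_t\varphi(y)|\le\frac{\|x-y\|}{\sqrt{2t}} .
\]
\end{proposition}

\begin{proof}
Let $X=X^x$, and solve \eqref{eq:control} on $[0,t)$ with the same $W$ and with $v_s=(X_s-Y_s)/(t-s)$, as Section \ref{sec:rsde} allows. The noise cancels in $X-Y$, so
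\[
(t-s)\,dv_s=d(X_s-Y_s)+v_s\,ds=-\big(\nabla U(X_s)-\nabla U(Y_s)\big)\,ds+d\kappa_s-d\kappa'_s .
\]
By convexity of $U$ and \eqref{eq:normal}, each of the three terms on the right has non-positive inner product with $X_s-Y_s$, and hence with $v_s$. Thus $\|v_s\|\le\|v_0\|=\|x-y\|/t$. Since $v$ is bounded, the solution $Y$ extends to $[0,t]$ and $Y_t=X_t$. Now \eqref{eq:girsanov} and Pinsker's inequality $\E|1-M|\le(2\E[-\log M])^{1/2}$ give
\[
|\cP_t\varphi(x)-\cP_t\varphi(y)|=\big|\E[(1-M)\varphi(X_t)]\big|
\le\Big(\frac12\,\E\int_0^t\|v_s\|^2ds\Big)^{1/2}\le\frac{\|x-y\|}{\sqrt{2t}} .\qedhere
\]
\end{proof}

Our second choice of $v$ cancels the drift.

\begin{proposition}\label{prop:invariant}
For all $t>0$ we have $\pi\cP_t=\pi$.
\end{proposition}

\begin{proof}
Let $Z$ be the coordinate process on $C([0,t],\R^n)$, and let $\mathbb P_z$ be the law under which $(Z-z)/\sqrt2$ is a standard Brownian motion. The heat kernel is symmetric, so the measure $\mathbf P=\int_{\R^n}\mathbb P_z\,dz$ is preserved by the time reversal $Z\mapsto Z_{t-\cdot}$.

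By Tanaka's formula, $Y=|Z|$ solves \eqref{eq:control} with $v=\nabla U(|Z|)$ and the Brownian motion given by $\sqrt2\,dW^i=\operatorname{sgn}(Z^i)\,dZ^i$. Since $\nabla U$ grows at most linearly and $\sup_{s\le t}\|Z_s\|$ has Gaussian tails, \eqref{eq:girsanov} applies under each $\mathbb P_z$. The function $G(z)=U(|z|)$ is locally Lipschitz, and is $C^1$ off the coordinate hyperplanes, on which $Z$ spends zero time. In terms of $G$,
\[
e^{-G(Z_0)}M=\exp\Big(-A(G)-\frac14\int_0^t\|\nabla U(|Z_s|)\|^2ds\Big),\qquad
A(H):=H(Z_0)+\frac12\int_0^t\langle\nabla H(Z_s),dZ_s\rangle .
\]

We claim that this weight is $\mathbf P$-a.e.\ unchanged by time reversal. Only $A(G)$ needs attention. For smooth $H$, It\^o's formula gives
\[
2A(H)=H(Z_0)+H(Z_t)-\int_0^t\Delta H(Z_s)\,ds,
\]
which is unchanged by reversal. The mollifications $G_k$ of $G$ converge to $G$, and their gradients converge to $\nabla G$ off the hyperplanes while staying locally uniformly bounded. Hence $\int_0^t\|\nabla G_k-\nabla G\|^2(Z_s)\,ds\to0$ a.e. It follows that $A(G_k)\to A(G)$ in probability when $Z_0$ is given a standard Gaussian law. That path measure is equivalent to $\mathbf P$, so a subsequence converges $\mathbf P$-a.e. As reversal preserves $\mathbf P$-null sets, the claim follows.

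For bounded measurable $\varphi\ge0$, we use in turn \eqref{eq:girsanov}, time reversal and $\E_zM=1$ to get
\[
\int_{\R^n}e^{-G(z)}\cP_t\varphi(|z|)\,dz=\int e^{-G(Z_0)}M\varphi(|Z_t|)\,d\mathbf P
=\int e^{-G(Z_0)}M\varphi(|Z_0|)\,d\mathbf P=\int_{\R^n}e^{-G(z)}\varphi(|z|)\,dz .
\]
Dividing by $2^n\int_{\R_+^n}e^{-U}$ gives $\pi(\cP_t\varphi)=\pi(\varphi)$.
\end{proof}

The last ingredient is the Lyapunov inequality.

\begin{lemma}\label{lem:lyap}
There exist $\alpha>0$ and $a<\infty$ such that $U-U(0)\ge\alpha r-a$ on $\R_+^n$. For any such pair and any $\gamma\in(0,\alpha)$, the function $V=e^{\gamma r}$ satisfies $\pi(V)<\infty$, and there are $c,K>0$ with $\cP_tV\le e^{-ct}V+K$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The convex set $\{U\le U(0)+1\}$ contains a ball by continuity, and has finite volume because $e^{-U}$ is integrable. The convex hull of a ball and a distant point has large volume, so the set lies in $\{\|x\|<R\}$ for some $R$. Convexity along rays gives $U(x)-U(0)\ge\|x\|/R$ for $\|x\|\ge R$, and the first assertion follows with $\alpha=1/R$.

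Now let $\alpha,a,\gamma$ be as in the statement. Then $\pi(V)<\infty$ because $\gamma<\alpha$. We have $\nabla V=\gamma Vx/r$ and $\Delta V\le\gamma V(\gamma+n/r)$, while convexity gives $\langle x,\nabla U(x)\rangle\ge U(x)-U(0)\ge\alpha r-a$. With $c=\gamma(\alpha-\gamma)/2$ we obtain
\[
\cL V+cV\le\gamma V\Big(\frac{n+a}{r}-\frac{\alpha-\gamma}2\Big)\le cK
\]
for some $K>0$, since the bracket is negative for large $r$. By \eqref{eq:normal}, $\langle\nabla V(X_t),d\kappa_t\rangle=0$. It\^o's formula therefore shows that $e^{ct}(V(X_t^x)-K)$ is a local supermartingale. It is bounded below on bounded time intervals, so Fatou's lemma gives $e^{ct}(\cP_tV-K)\le V-K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $V$ from Lemma \ref{lem:lyap}, and let $\mu$ be a signed measure of total mass zero with $\|\mu\|_V<\infty$. Since $\|\mu\cP_t\|_V\le|\mu|(\cP_tV)$, the lemma gives \eqref{eq:strong}, and in particular $\|\mu\cP_t\|_V\le(1+K)\|\mu\|_V$. Proposition \ref{prop:steer} and $\gamma\|x\|\le V(x)$ give \eqref{eq:weak}:
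\[
\|\mu\cP_t\|_1=\sup_{|\varphi|\le1}\int\big(\cP_t\varphi(x)-\cP_t\varphi(0)\big)\,\mu(dx)\le\frac{\|\mu\|_V}{\gamma\sqrt{2t}} .
\]
Applying \eqref{eq:strong} to $\mu\cP_T$, we find that
\begin{equation}\label{eq:contraction}
\|\mu\cP_{2T}\|_V\le e^{-cT}\|\mu\cP_T\|_V+K\|\mu\cP_T\|_1
\le\Big((1+K)e^{-cT}+\frac{K}{\gamma\sqrt{2T}}\Big)\|\mu\|_V\le\frac12\|\mu\|_V
\end{equation}
for a large enough $T$ that does not depend on $\mu$. The semigroup preserves total mass, so iteration yields $\|\mu\cP_t\|_V\le2(1+K)\beta^t\|\mu\|_V$ for all $t\ge0$, where $\beta=2^{-1/(2T)}$. Take $\mu=\delta_x-\pi$, for which $\mu\cP_t=\delta_x\cP_t-\pi$ by Proposition \ref{prop:invariant}. Since $1+V\le2V$, we obtain \eqref{eq:main} with $B=4(1+K)\pi(V)$.

Finally, let $\nu$ be a $\sigma$-finite invariant measure. By \eqref{eq:main} and Fatou's lemma, $\nu(E)=\lim_{k}\nu(\cP_k\mathbf 1_E)\ge\nu(\R_+^n)\,\pi(E)$ for every Borel set $E$. Hence $\nu$ is finite, and the same bound for the complement of $E$ forces $\nu=\nu(\R_+^n)\,\pi$.
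\end{proof}

\begin{remark}
It is observed in \cite[Remark 3.5]{MDAPZ} that convexity can be relaxed to $\langle x,\nabla U(x)\rangle\ge\alpha\|x\|$ for large $\|x\|$. The shortcut \eqref{eq:contraction} does not cover this extension, but the other steps adapt to it. Proposition \ref{prop:invariant} does not use convexity. The Lyapunov inequality needs only $\langle x,\nabla U\rangle\ge\alpha r-a$. In the proof of Proposition \ref{prop:steer}, take $t=1$ and $v_s=(L+\frac1{1-s})(X_s-Y_s)$, where $L$ is the Lipschitz constant of $\nabla U$. As $x\mapsto\nabla U(x)+Lx$ is monotone, $\|X_s-Y_s\|/(1-s)$ is again non-increasing, so $\|v_s\|\le(L+1)\|x-y\|$. By Jensen's inequality,
\[
\|\delta_x\cP_1-\delta_y\cP_1\|_1\le2-2\,\E[M\wedge1]\le2-2e^{-\E|\log M|},
\]
which is bounded away from $2$ for $x,y$ in any sublevel set of $V$. This bound and the Lyapunov inequality are the two hypotheses of Harris' theorem in the form of \cite[Section 3]{Hairer}, which then gives \eqref{eq:main}.
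\end{remark}

\end{document}
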